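# On the worst-case quantization error of trained residual convolutional networks: a sharp bound independent of depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds for post-training quantization multiply the norms of the layers, so the precision they require grows with depth. We remove this dependence for residual convolutional networks whose $L$ branches are scaled by $L^{-1/2}$, where the product of norms is exponential in $\sqrt L$. With dithered rounding at relative step $\eta\ge L^{-1/7}$, the error is at most $C\eta\exp(C\log^{3/4}(1/\eta))$. The constant does not depend on the depth, the number of channels or the image size. The bound holds simultaneously for all bounded inputs and all weights within feature-learning distance of a Gaussian initialization, whatever the training data. For ReLU the exponent $3/4$ is optimal, so no depth-independent bound linear in $\eta$ exists. Without dithering, the required number of bits grows with both depth and width.

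## 1 Introduction

Post-training quantization replaces the parameters $\theta$ of a trained network $R_\theta$ by a low-precision version $\theta'$. When the network is used in a critical system, one wants a guarantee that covers every input. The available guarantees read

$$\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|\le C\,\|\theta-\theta'\|_\infty, \tag{1}$$

where $C$ contains a product of layer norms. Houache, Aujol and Traonmilin (2025) reduced this constant by many orders of magnitude for convolutional networks. Their bound for ResNet18 is still about $10^{32}$, against observed errors of at most about $10^3$. They ask whether deep networks admit a usable bound, and suggest a probabilistic approach.

Averaging over inputs gives up the worst-case guarantee. Assuming independent weights gives up trained networks. This leads to the following question: can a number of bits independent of depth protect a *trained* network on *all* inputs?

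We answer it for the depth-$\mu$P parametrization of residual networks. Only the initialization and the quantizer are random. The input and the outcome of training are both adversarial. Our contributions are as follows.

**A bound independent of depth, width and image size.** Theorem 4.1 contains no product of norms. It covers ReLU, ReLU6 and the usual smooth activations.

**A sharp error law.** For deep ReLU networks, the worst-case amplification of the quantization step is $\exp(\Theta(\log^{3/4}(1/\eta)))$ (Theorems 4.1 and 4.4). A depth-independent guarantee therefore exists, but it cannot have the form (1).

**A separation between quantizers.** Nearest and floor rounding need $\frac12\log_2(cL)-O(1)$ bits per weight on the same class, where $c$ is the number of channels (Theorem 4.6).

## 2 Related Works

Gonon et al. (2023) prove bounds of the form (1), and show that nearest rounding needs a bit-width linear in depth on classes defined by norm constraints alone. Houache et al. (2025) use layerwise norms and the structure of convolutions. Houache et al. (2026) replace operator norms by moments of realized amplification ratios, which gives a probabilistic layerwise bound. Zhang and Saab (2023) bound the error on calibration data.

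The scaling $L^{-1/2}$ is critical for residual networks at initialization (Zhang et al., 2019; Marion et al., 2022). Zhang et al. also treat nearby weights, for wide networks and finitely many fixed inputs. Yang et al. (2024) and Bordelon et al. (2024) identify the learning rates that make features move by order one at this scaling. Tarawneh (2026) observes that the scaling removes the depth penalty in quantization experiments, and explains this by a first-order calculation. Dirksen et al. (2025) obtain Lipschitz bounds over all inputs for wide, untrained, fully connected ReLU networks.

The closest stability result is that of Bayer, Friz and Tapia (2022). They use rough paths to obtain depth-uniform estimates for residual networks with Brownian-like weights. In that regime they require three bounded derivatives, which excludes ReLU. Theorem 4.4 shows that a linear estimate is in fact false for ReLU in our setting.

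The proofs borrow several known ideas. Second-order local expansions come from rough path theory (Gubinelli, 2004; Davie, 2008). The exponent $3/4$ is that of the grid matching theorem of Leighton and Shor (1989). Lemma A.4 adapts Talagrand's chaining on ellipsoids, and Lemma B.1 adapts the classical lower-bound construction for matchings (see Talagrand, 2021, Chapter 4). Lemma B.2 uses the smooth-maximum method of Chatterjee (2005).

## 3 Preliminaries

An *image* is a bounded map $x:\mathbb Z^2\to\mathbb R^c$. We write

$$|v|^2=\frac1c\sum_{i=1}^c v_i^2,\qquad \|x\|=\sup_{q\in\mathbb Z^2}|x(q)|,\qquad \Omega=\{x:\|x\|\le D\}.$$

The set $\Omega$ contains all images with entries in $[-D,D]$, of any size, with circular padding. A linear read-out with entries $O(1/c)$ turns a bound in $\|\cdot\|$ into a bound on each logit.

A *filter* is a family $W=(W_\nu)_{\nu\in\mathcal K}$ of $c\times c$ matrices indexed by a $p\times p$ square $\mathcal K$. It acts by $(W*x)(q)=\sum_\nu W_\nu x(q+\nu)$.

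**Definition 3.1 (Residual network).** Let $\sigma$ be Lipschitz, with $\sigma(0)=0$ and with a derivative of bounded variation. Put $\beta=L^{-1/2}$. For $\theta=(V_\ell,W_\ell,b_\ell,\bar b_\ell)_{\ell\le L}$, define

$$x_0=x,\qquad x_\ell=x_{\ell-1}+\beta\big[V_\ell*\sigma(W_\ell*x_{\ell-1}+b_\ell)+\bar b_\ell\big],\qquad R_\theta(x)=x_L .$$

**Definition 3.2 (Trained parameters).** The initialization $\theta^0$ has independent entries: $N(0,1/c)$ for filters, $N(0,1)$ for $b_\ell$, and $0$ for $\bar b_\ell$. The set $\Theta_M$ consists of all $\theta$ whose filter entries are within $M/(c\sqrt L)$, and whose bias entries are within $M/\sqrt L$, of those of $\theta^0$.

These are the scales of the depth-$\mu$P learning rates for Adam. An Adam step with the usual momentum parameters moves each entry by at most a constant times the learning rate. Hence $\Theta_M$ contains the result of every such run, on any data, with $M$ proportional to the sum of the base learning rates.

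**Definition 3.3 (Dithered quantization).** Let $0<\eta\le1$ and $h=\eta/\sqrt c$. Each filter entry $w$ has its own offset $o$, uniform on $[-h/2,h/2]$, and is replaced by

$$Q(w)=h\,\mathrm{round}\big((w+o)/h\big)-o .$$

The offsets are independent of each other and of $(\theta^0,\theta)$, and are known to the decoder. Biases are not quantized.

This is subtractive dithering (Schuchman, 1964). For every fixed $w$, the error $Q(w)-w$ is uniform on $[-h/2,h/2]$. Thus $Q(\theta)=\theta+E$, where the filter entries of $E$ are independent, uniform, and independent of $(\theta^0,\theta)$.

To store the rounded integer, write its sign, its $\lceil\log_2(1/\eta)\rceil$ low bits, and the remaining quotient in unary. This costs $\log_2(1/\eta)+O(1+M)$ bits per weight on average.

We recall the previous bound.

**Theorem 3.4 (Houache et al., 2025).** Consider two bias-free ReLU convolutional networks with filter sizes $p_\ell$, channel numbers $c_\ell$ and layers of $\ell^\infty$ operator norm at most $r_\ell$. For inputs with entries in $[-D,D]$, inequality (1) holds in the $\ell^\infty$ norm with
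$$C=D\Big(\sum_\ell p_\ell^2c_{\ell-1}\Big)\max_\ell\prod_{k\ne\ell}r_k.$$

In their treatment of skip connections, a block of Definition 3.1 contributes a factor of at least $1+\beta\|V_\ell\|_{\mathrm{op},\infty}$. The product is then at least exponential in $\sqrt L$, and this remains so with spectral norms.

## 4 Theoretical results

Let $x_\ell$ and $x'_\ell$ be the features computed from the same input by $\theta$ and $\theta+E$. Set

$$\mathrm{Err}=\sup_{\theta\in\Theta_M}\ \sup_{x\in\Omega}\ \max_{\ell\le L}\|x'_\ell-x_\ell\| .$$

This variable depends only on $(\theta^0,E)$. It bounds the quantization error of every training procedure with values in $\Theta_M$.

**Theorem 4.1 (Approximation bound independent of depth).** For each $\alpha\in(0,1)$ there is $C=C(\alpha,p,M,D,\sigma)$ with the following property. For all $c,L\ge1$ and $\eta\in(0,1]$, with probability at least $1-\alpha$,

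$$\mathrm{Err}\le C\rho_0\exp\big(C\log^{3/4}(1/\rho_0)\big),\qquad \rho_0=\max(\eta,L^{-1/7}).$$

**Corollary 4.2 (Number of bits).** Let $\varepsilon$ be small. If $L\ge\varepsilon^{-8}$, then

$$\log_2(1/\varepsilon)+O\big(\log^{3/4}(1/\varepsilon)\big)$$

bits per weight ensure $\mathrm{Err}\le\varepsilon$ with probability $1-\alpha$. For arbitrary $L$, $O(\varepsilon^{-4})$ bits suffice. Neither count depends on $L$, $c$ or the image size.

**Remark 4.3 (Size of the step).** The step $h$ exceeds the largest training displacement of a weight by a factor $\eta\sqrt{cL}/M$. The learned function is preserved although this factor can be arbitrarily large.

The extra factor in Theorem 4.1 cannot be removed.

**Theorem 4.4 (The exponent $3/4$ is optimal).** Let $\sigma$ be ReLU, $c=1$ and $M>0$. There is $C=C(p,M)$ such that, for $\eta\le1/C$ and $L\ge\eta^{-7}$, some $\theta\in\Theta_M$ depending only on $\theta^0$ satisfies

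$$\|R_\theta(0)-R_{Q(\theta)}(0)\|\ge\eta\exp\big(C^{-1}\log^{3/4}(1/\eta)\big)$$

with probability at least $1/C$.

**Remark 4.5 (Origin of the exponent).** Training can steer the features towards places where the random blocks expand perturbations. Since the derivative of ReLU jumps, steering at speed $a_j$ on the $j$-th dyadic depth scale adds about $\sqrt{a_j}$ to the logarithm of the amplification. Bounded training imposes $\sum a_j^2=O(1)$, and about $n=\log(1/\eta)$ scales matter. The maximum of $\sum_{j\le n}\sqrt{a_j}$ is then of order $n^{3/4}$.

Finally, the choice of quantizer matters.

**Theorem 4.6 (Rounding without dithering).** Let $\sigma$ be ReLU and $M>0$. Let $Q_0$ be nearest or floor rounding of the filters with step $\eta/\sqrt c$. If $\eta\ge2M/\sqrt{cL}$, then with probability at least $1/C(p,M)$,

$$\sup_{\theta\in\Theta_M}\|R_\theta(0)-R_{Q_0(\theta)}(0)\|\ge M/11 .$$

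## 5 Conclusion and Perspectives

Under the depth-$\mu$P parametrization, a fixed number of bits controls the worst-case error of trained residual convolutional networks at every depth. For ReLU, the dependence on the step is determined up to the constant in the exponent.

The result has limits. The constants are not optimized and grow quickly with $M$, so we do not claim a numerical certificate for existing pretrained models. The sharp law requires $L\ge\eta^{-7}$, and its lower bound is proved for one channel. The count $O(\varepsilon^{-4})$ at intermediate depths is probably far from optimal. Normalization, downsampling and attention are not treated.

## A Proof of the approximation bound

The trained features may depend on all the random blocks, so martingale inequalities do not apply to them. We prove these inequalities uniformly for explicit local approximations, and then compare the approximations with the true features deterministically.

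### A.1 Notation

Constants $C$ depend on $p,M,\sigma$. We use a radius $B\ge1$ and an error scale $\rho\in[\eta,1]$. Constants may depend on $B$ only in estimates involving $\rho$.

Append independent untrained blocks until the number of blocks is a power of two, less than $2L$, keeping $\beta$ unchanged. A *dyadic interval* is $I=\{s+1,\dots,s+2^j\}$ with $s$ a multiple of $2^j$. Its length is $|I|=2^j/L$.

For small $\tau$, put $\lambda=\log(1/\tau)$. An event is *likely* at scale $\tau$ if it fails with probability at most $C\tau^6$. In each use, the exponent $6$ can be increased by changing constants. We use at most $C\tau^{-2}$ such events per dyadic scale. Those at all scales $\tau\le\tau_0$ therefore hold together with probability at least $1-C\tau_0^4$.

Let $Z_\ell(y)=V^0_\ell*\sigma(W^0_\ell*y+b^0_\ell)$. Define $Z'_\ell$ in the same way with $V^0+E^V$ and $W^0+E^W$. Then

$$x_\ell=x_{\ell-1}+\beta Z_\ell(x_{\ell-1})+g_\ell,\qquad x'_\ell=x'_{\ell-1}+\beta Z'_\ell(x'_{\ell-1})+g'_\ell. \tag{2}$$

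Write $\Delta$ for training displacements, $A=W^0*x_{\ell-1}+b^0$ and $U=\Delta W*x_{\ell-1}+\Delta b$. The drift is

$$g_\ell=\beta\big[V^0*(\sigma(A+U)-\sigma(A))+\Delta V*\sigma(A+U)+\bar b\big], \tag{3}$$

and similarly for $g'_\ell$. Each entry of $U$ is at most $C\beta(1+\|x_{\ell-1}\|)$ in absolute value. Each matrix of $\Delta V$ has spectral norm at most $M\beta$.

Let $\xi_\ell$ be $1+|b^0_\ell|$ plus the sum of the spectral norms of the matrices of $V^0_\ell,W^0_\ell,E^V_\ell/\eta,E^W_\ell/\eta$. These variables are independent and sub-Gaussian, uniformly in $c$. Hence

$$\|g_\ell\|\le C\beta^2\xi_\ell(1+\|x_{\ell-1}\|),\qquad \beta^2\sum_{\ell\in I}\xi_\ell^2\le C(\tau+\beta^2\lambda). \tag{4}$$

The first inequality also holds with primes. The second is likely for $|I|=\tau$, by Bernstein's inequality.

A *path* is a sequence of images, and an image is identified with a constant path. A path $y$ is *adapted* if $y_\ell$ depends only on the first $\ell$ blocks of $(\theta^0,E)$. On $\{s\}\cup I$ define the paths

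$$S_I(y)_\ell=\beta\sum_{k=s+1}^{\ell}Z_k(y_{k-1}),\qquad T_I(y,d)=S'_I(y+d)-S_I(y),$$

where $S'_I$ uses $Z'$. Write $\|y\|_I=\max_\ell\|y_\ell\|$ and $|y|_I=\max_\ell|y_\ell(0)|$, with maxima over $\{s\}\cup I$. The values of $S_I$ and $T_I$ at pixel $0$ involve their arguments only on the *window* $\mathcal K+\mathcal K$.

Let $\Pi_a$ project each pixel onto the ball of radius $a$. By convention, arguments $y$ of $S,S',T$ are first projected by $\Pi_{8B}$, and arguments $d$ by $\Pi_{8\rho}$. These projections are 1-Lipschitz. They never act on the paths compared in Section A.3.

### A.2 Uniform estimates for the random blocks

**Lemma A.1.** Suppose that, given the past of block $\ell$, the variables $\zeta_{\ell i},\psi_{\ell i}$ ($i\le c$) are independent and satisfy

$$\mathbb Ee^{\kappa\zeta_{\ell i}}\le e^{\kappa^2/2}\ \ (\kappa\in\mathbb R),\qquad \mathbb E\big[\psi_{\ell i}^2e^{\psi_{\ell i}^2/\omega^2}\big]\le v_\ell,$$

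with $\omega,v_\ell$ deterministic. For $t\ge1$, with probability at least $1-e^{-ct}$, all partial sums in $\ell$ of $\frac\beta c\sum_{\ell,i}\zeta_{\ell i}\psi_{\ell i}$ have absolute value at most

$$C\beta\Big(\sqrt{t\textstyle\sum_\ell v_\ell}+\omega t\Big).$$

*Proof.* For $|\kappa|\le1/\omega$, we have $\mathbb Ee^{\kappa\zeta\psi}\le\mathbb Ee^{\kappa^2\psi^2/2}\le e^{\kappa^2v_\ell/2}$. Apply the maximal inequality to the resulting exponential supermartingale and optimize $\kappa$. ∎

**Lemma A.2 (Fixed paths).** Let $y,\tilde y,d,\tilde d$ be adapted. Suppose that $|y_\ell-\tilde y_\ell|\le a_\ell\le a$ and $|d_\ell-\tilde d_\ell|\le a'$ on the window, with deterministic bounds. For $t\ge1$, each of the following holds with probability at least $1-e^{-ct}$:

$$|S_I(y)|_I\le CtB\sqrt{|I|},\qquad |S_I(y)-S_I(\tilde y)|_I\le Cta\sqrt{|I|}\quad\text{(and likewise for }S'), \tag{5}$$

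$$|T_I(y,d)|_I\le Ct\rho\sqrt{|I|}, \tag{6}$$

$$|T_I(y,d)-T_I(\tilde y,d)|_I\le C\rho\beta\Big(\sqrt{t\textstyle\sum_{\ell\in I}a_{\ell-1}}+t\Big), \tag{7}$$

and, if $\beta\le\rho\sqrt{|I|}$,

$$|T_I(y,d)-T_I(\tilde y,\tilde d)|_I\le Ct\sqrt{|I|}\,(\rho\sqrt a+a'). \tag{8}$$

*Proof.* It suffices to test against $u$ in a $\frac12$-net of $\{|u|=1\}$. This net has at most $5^c$ points, which only changes $t$ by a constant factor.

Treat each $\nu\in\mathcal K$ separately, and separate $V^0$ from $E^V$. Every expression becomes a bounded number of sums as in Lemma A.1, with $\zeta_i=((V^0_\nu)^\top u)_i$ or $((E^V_\nu)^\top u)_i/\eta$. In (5) and (6), $\psi$ is sub-Gaussian at scale $CB$, $Ca$ and $C\rho$ respectively. These bounds follow since $\beta\le\sqrt{|I|}$.

For (7), we may assume $a_\ell\le16B$. Fix one neuron. Let $A$ and $A+k$ be its pre-activations in $Z(y)$ and $Z(\tilde y)$. Let $A+f$ and $A+k+\tilde f$ be those in $Z'(y+d)$ and $Z'(\tilde y+d)$. The variables $f$, $k$ and $f-\tilde f$ are sub-Gaussian at scales $C\rho$, $Ca_{\ell-1}$ and $C\eta a_{\ell-1}$. None of them involves the bias. The main term is

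$$\psi=\sigma(A+f)-\sigma(A)-\sigma(A+k+f)+\sigma(A+k).$$

We have $|\psi|\le C|f|$. Since $\sigma'$ has bounded variation, also $\int|\psi|\,dA\le C|f||k|$. Integrating first over the Gaussian bias gives, with $\omega=C\rho$ large enough,

$$\mathbb E\big[\psi^2e^{\psi^2/\omega^2}\big]\le C\,\mathbb E\big[f^2|k|e^{Cf^2/\omega^2}\big]\le C\rho^2a_{\ell-1}.$$

The remaining terms come from $f-\tilde f$ and from $E^V$. They have scale $C\eta a_{\ell-1}$ and satisfy the same bound. This proves (7).

For (8), the change of $d$ is controlled by (5). For the change of $y$, use (7) when $a\ge\rho^2$, since then $\beta\le\sqrt{a|I|}$. Use (5) when $a<\rho^2$, since then $a\le\rho\sqrt a$. ∎

Now let $z$ range over tuples of a fixed number of images of bounded norm. A family of adapted paths $y(z)$ is *regular* if:

- it commutes with translations of $\mathbb Z^2$;
- $y_\ell(z)(0)$ is a continuous function of a bounded number of pixels of $z$;
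- for a constant $K$ and all $z,\tilde z$ and $t\ge1$,
$$\mathbb P\big(|y(z)-y(\tilde z)|_I>Kt^K\|z-\tilde z\|^{1/K}\big)\le e^{-ct}.$$

Components of $z$ are regular, and sums and projections preserve regularity. If $y/B$ and $d/\rho$ are regular, so are $S_I(y)/B$ and $S'_I(y)/B$, and so is $T_I(y,d)/\rho$ when $\beta\le\rho\sqrt{|I|}$.

To see the last statement, replace $y(\tilde z)$ by $y(z)+\Pi_a(y(\tilde z)-y(z))$, with $a=BK(Ct)^K\|z-\tilde z\|^{1/K}$. Do the same for $d$, with $\rho$ in place of $B$. Except with probability $e^{-ct}/2$, this changes nothing on the window. Then apply (5) or (8).

All families below use a bounded number of these operations, so $K$ is a constant.

**Lemma A.3 (All parameters and pixels).** Let $y/B,\tilde y/B,d/\rho,\tilde d/\rho$ be regular, and let $\tau^2\le|J|\le\tau$. It is likely that, for all $z$,

$$\|S_J(y)\|_J\le C\lambda B\sqrt{|J|},\qquad \|S_J(y)-S_J(\tilde y)\|_J\le C\lambda\sqrt{|J|}\,\big(\|y-\tilde y\|_J+B\tau^2\big), \tag{9}$$

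and likewise for $S'$. If $\beta\le\rho\sqrt{|J|}$, it is also likely that, for all $z$,

$$\begin{aligned}\|T_J(y,d)\|_J&\le C\lambda\rho\sqrt{|J|},\\ \|T_J(y,d)-T_J(\tilde y,\tilde d)\|_J&\le C\lambda\sqrt{|J|}\,\big(\|d-\tilde d\|_J+\rho\|y-\tilde y\|_J^{1/2}+\rho\tau\big).\end{aligned} \tag{10}$$

*Proof.* By translation, consider pixel $0$. The relevant part of $z$ has dimension at most $Cc$, so it has $2^{-j}$-nets of size $e^{Ccj}$.

For any regular family $X$, apply regularity with $t=Cj$ to nearby pairs in the $j$-th and $(j+1)$-th nets. Sum the increments over $j\ge C\lambda$. For a large constant $K'$, it is then likely that

$$|X(z)-X(\tilde z)|_J\le\tau^3\quad\text{whenever }\|z-\tilde z\|\le\tau^{K'}. \tag{11}$$

For powers of two $a,a'\in[\tau^2,16]$, replace $\tilde y$ by $y+\Pi_{Ba}(\tilde y-y)$ and $\tilde d$ by $d+\Pi_{\rho a'}(\tilde d-d)$. Apply Lemma A.2 with $t=C\lambda$ to each of these $O(\lambda^2)$ choices and each point of a $\tau^{K'}$-net. Extend to all $z$ by (11). For a given $z$, take the smallest $a,a'$ for which the replacements change nothing. ∎

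The next lemma controls the effect of an arbitrary drift.

**Lemma A.4 (All drifts).** Let $\beta\le\rho^{7/2}$. Split $I$, of length $\tau$, into $N\le\tau^{-1/8}$ intervals $J$ of length $\tau'=\tau/N\ge\rho^3$. Consider paths $\gamma$ with $\gamma_{\ell-1}=\gamma_J$ for $\ell\in J$, where the first $\gamma_J$ is zero and consecutive ones differ by at most $C\tau'$ in norm. If $y/B$ and $d/\rho$ are regular, it is likely that, for all $z$ and all such $\gamma$,

$$\|T_I(y+\gamma,d)-T_I(y,d)\|_I\le C\rho\tau\lambda^{3/4}.$$

*Proof.* Work at pixel $0$, and restrict $\gamma$ to the window. Use the Hilbert norm $\|\gamma\|_2^2=N^{-1}\sum_J\sum_q|\gamma_J(q)|^2$.

Expand $\gamma$ in the eigenbasis of the Laplacian of the path graph on $N$ vertices. Its eigenvalues are $4\sin^2(\pi k/2N)\ge4k^2/N^2$, so $\sum_kk^2\|\hat\gamma_k\|^2\le C\tau^2$. Let $\Lambda_r$ project onto the first $\min(2^r,N)$ modes, and put $\epsilon_r=\|\gamma-\Lambda_r\gamma\|_2$. Then $\sum_r4^r\epsilon_r^2\le C\tau^2$.

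Fix $\mu_0=C\tau\ge\|\gamma\|_2$. Let $\mu_r$ be the smallest of $\mu_{r-1},\mu_{r-1}/2,\mu_{r-1}/4$ that is at least $\epsilon_r$. Since $\mu_r\le\max(2\epsilon_r,\mu_{r-1}/4)$,

$$\sum_r(2^r\mu_r)^2\le C\tau^2. \tag{12}$$

Set $\gamma^{(0)}=0$. For $r\ge1$, choose $\gamma^{(r)}$ within $\mu_r$ of $\Lambda_r\gamma$, in a fixed maximal $\mu_r$-separated subset of the range of $\Lambda_r$. Then

$$\|\gamma-\gamma^{(r)}\|_2\le2\mu_r,\qquad\|\gamma^{(r)}-\gamma^{(r-1)}\|_2\le10\mu_r .$$

By a volume bound, step $r$ allows at most $3\cdot21^{Cc\min(2^r,N)}$ choices. There are thus at most $\exp(Cc\min(2^r,Nr))$ chains up to level $r$.

Apply (7) to every link of level $r\le r_1=\lceil2\lambda\rceil$ and every $z$ in a $\tau^{K'}$-net, with $t_r=C(\lambda+\min(2^r,Nr))$. It is likely that all these bounds hold. Along any chain, their sum is at most

$$C\rho\sum_{r\le r_1}\sqrt{(\lambda+2^r)\tau\mu_r}+C\rho\beta N\lambda^2\le C\rho\tau\big(\sqrt\lambda+r_1^{3/4}+1\big).$$

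Here we used Hölder's inequality with (12), and $\beta\lambda^2/\tau'\le\rho^{1/2}\lambda^2\le C$.

On the window, $\gamma$ and $\gamma^{(r_1)}$ differ by at most $2\sqrt N\mu_{r_1}\le\tau^2$. Apply (10) on each $J$, with their values as extra parameters. Replacing one by the other costs at most $C\lambda N\sqrt{\tau'}\rho\tau\le C\rho\tau$. Finally, (11) on each $J$ extends the bound to all $z$, at cost $CN\rho\tau^3$. ∎

### A.3 Comparison with the trained features

Define the local approximation

$$P^I=x_s+S_I\big(x_s+S_I(x_s)\big).$$

We treat $x_s$ as a free parameter in Lemma A.3 and substitute its true value afterwards. The same applies to all other endpoint values below.

**Lemma A.5 (One trajectory).** Let $\tau_0$ be below a constant independent of $B$. With probability at least $1-C\tau_0^4$, the following holds for all dyadic $I$ of length $\tau\le\tau_0$, all $\theta\in\Theta_M$, and all solutions of (2) on $I$ with $\|x_s\|\le B$:

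$$\|x-x_s\|_I\le B\tau^{2/5},\qquad r_I:=\|x_s+S_I(x)-P^I\|_I\le B\tau^{7/5}.$$

The same holds for $x'$ with $S'$.

*Proof.* Work on the likely events (4) and (9). Stop $x$ at the first time $\ell^*$ at which its norm exceeds $2B$. Consider only subintervals starting before $\ell^*$, and take norms involving $x$ only up to $\ell^*$. We prove the bound on $r_I$ for these subintervals by induction on their length. For a single block, $r_I=0$.

Let $I$ have halves $I_1,I_2$ and midpoint $m$. If $m\ge\ell^*$, then $r_I=r_{I_1}$. Otherwise,

$$r_I\le r_{I_1}+r_{I_2}+\big\|S_{I_2}(x_m+S_{I_2}(x_m))-S_{I_2}(x_s+S_I(x_s))\big\|_{I_2}.$$

The two arguments in the last term differ by

$$\big[x_m-x_s-S_{I_1}(x_s)_m\big]+\big[S_{I_2}(x_m)-S_{I_2}(x_s)\big].$$

By (4), (9) and the induction hypothesis, the first bracket is at most $C\lambda^2B\tau$. In particular $\|x_m-x_s\|\le C\lambda B\sqrt\tau$, so (9) bounds the second bracket by $C\lambda^2B\tau$ as well. Applying (9) once more,

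$$r_I\le2^{-2/5}B\tau^{7/5}+C\lambda^3B\tau^{3/2}\le B\tau^{7/5}.$$

It follows that $\|x-x_s\|_I\le C\lambda B\sqrt\tau\le B\tau^{2/5}$ up to time $\ell^*$. Hence the norm never exceeds $2B$ on the original interval, and stopping has no effect. ∎

Take $\tau_0$ to be a small constant, and apply the lemma with $B=2^j(1+D)$ for each $j\le2/\tau_0$. The total failure probability is $C\tau_0^3$. This gives a constant $B=B(\alpha,p,M,D,\sigma)$ such that, with probability at least $1-\alpha/2$,

$$\|x_\ell\|,\ \|x'_\ell\|\le B\quad\text{for all }\ell,\ \theta\in\Theta_M,\ x\in\Omega. \tag{13}$$

If $L<1/\tau_0$, this follows directly from $\|x_\ell\|\le C\xi_\ell^2(1+\|x_{\ell-1}\|)$ and its analogue for $x'$.

From now on, fix this $B$ and consider trajectories satisfying (13). Write $\delta=x'-x$. Assume that $\rho$ is small and that $L\ge\rho^{-7}$.

**Lemma A.6 (Difference of the drifts).** Let $\rho^5/2<|J|\le\rho^5$. On the event of Lemma A.5 and a further likely event, whenever $\|\delta_s\|\le2\rho$ at the start of $J$, all partial sums of $g'_\ell-g_\ell$ on $J$ have norm at most $C\rho|J|$.

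*Proof.* On $J$, both trajectories move by at most $B\rho^2$, so $\|\delta\|_J\le3\rho$. By (3),

$$g'_\ell-g_\ell=\beta V^0*\psi+O(\beta^2\xi_\ell\rho),\qquad \psi=\sigma(A'+U)-\sigma(A')-\sigma(A+U)+\sigma(A).$$

The remainders sum to $O(\rho|J|)$ by (4). For scalars $a,a'$ set

$$\chi(a,a')=\int\min\Big\{1,\Big(2-\frac{|a-v|-|a-a'|}{\rho}\Big)_+\Big\}\,|\sigma''|(dv).$$

This function is bounded by $C$ and is $C/\rho$-Lipschitz. Since $|U_i|\le C\beta\le\rho$, we have $|\psi_i|\le C\beta\chi(A_i,A'_i)$. It therefore suffices to show that $\beta^2\sum_{\ell\in J}H_\ell\le C\rho|J|$ for each $\nu\in\mathcal K$ and $|u|=1$, where

$$H_\ell=\frac1c\sum_i\big|((V^0_{\ell,\nu})^\top u)_i\big|\,\chi\big(A_i(\nu),A'_i(\nu)\big).$$

First fix $u$, and replace the trajectories by fixed images $z,z'$ of norm at most $B$ with $\|z-z'\|\le2\rho$. Integration over the bias gives $\mathbb E\chi\le C\rho$. The $cL|J|$ summands are independent, and each has exponential moment at most $1+C\rho$. The desired bound therefore fails with probability at most

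$$e^{-c\rho L|J|}\le e^{-c/(2\rho)}.$$

This permits a union bound over a $\rho^2$-net of $(u,z,z')$ on the window, which has $(C/\rho)^{Cc}$ points. Each $H_\ell$ is $C\xi_\ell^2/\rho$-Lipschitz in these variables. By (4), passing from the net to the true trajectories costs $C\rho|J|$. ∎

**Lemma A.7 (Two trajectories).** There is $C_1$ such that, for every dyadic length $\tau_0$ with

$$2\rho^3\le\tau_0\le\big(C_1\log^{3/4}(1/\rho)\big)^{-1},$$

the following holds with probability at least $1-C\tau_0^4$. On every dyadic interval of length $\tau_0$, and for all $\theta\in\Theta_M$, if $\|\delta\|\le\rho$ at the start, then $\|\delta\|\le2\rho$ throughout.

*Proof.* Stop at the first time $\|\delta\|>2\rho$, with the same convention as in Lemma A.5. Let $\tau_{j+1}$ be the smallest dyadic length at least $\max(\tau_j^{9/8},\rho^3)$, and end this sequence when it enters $[\rho^3,2\rho^3)$. For an interval $I$ of one of these lengths $\tau$, define

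$$d^I=\delta_s+T_I(x_s,\delta_s),\qquad G_I=T_I(P^I,d^I),\qquad e_I=\|\delta-\delta_s-G_I\|_I .$$

Work on the likely events of the preceding lemmas. By (9) and (10),

$$\|G_I\|_I\le C\lambda\rho\sqrt\tau,\qquad \|\delta-d^I\|_I\le e_I+\|G_I-T_I(x_s,\delta_s)\|_I\le e_I+C\lambda^2\rho\tau^{3/4}. \tag{14}$$

*The finest scale.* By (9), the paths $P^I$ and $P^I+d^I$ are within $C\lambda^2\tau$ of $x_s+S_I(x_s)$ and $x'_s+S'_I(x'_s)$ respectively. Lemma A.5 and (9) give

$$\|S'_I(x')-S_I(x)-G_I\|_I\le C\tau^{7/5}\le C\rho\tau,$$

since $\tau<2\rho^3$. Adding the drifts by Lemma A.6 yields $e_I\le C\rho\tau$.

*From one scale to the next.* Split $I$ into $N\le\tau^{-1/8}$ intervals $J$ of the next length $\tau'$. For $J$ starting at $m$, put $\gamma_J=\sum_{s<\ell\le m}g_\ell$. By (4), this path is admissible in Lemma A.4. Lemma A.5, applied on $I$ and on $J$, gives

$$\|P^J-P^I-\gamma_J\|_J\le2B\tau^{7/5}.$$

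On $J$ we also have

$$d^J-d^I=(\delta_m-d^I_m)+T_J(x_m,\delta_m)-T_J(x_s,\delta_s).$$

Use (10) and (14), together with $\|x_m-x_s\|\le B\tau^{2/5}$ and $\|\delta_m-\delta_s\|\le e_I+C\lambda\rho\sqrt\tau$. This gives

$$\|d^J-d^I\|_J\le2e_I+C\lambda\rho\tau^{7/10}.$$

Since $N\sqrt{\tau'}\le\tau^{7/16}$ and $\frac7{16}+\frac7{10}>1$, inequality (10) now implies

$$\sum_J\|G_J-T_J(P^I+\gamma_J,d^I)\|_J\le C\lambda\tau^{7/16}\big(e_I+\lambda\rho\tau^{7/10}\big)\le\tau^{2/5}e_I+\rho\tau .$$

The paths $T_J(P^I+\gamma_J,d^I)$ are the increments of $T_I(P^I+\gamma,d^I)$. By Lemma A.4, the latter is within $C\rho\tau\lambda^{3/4}$ of $G_I$. Therefore

$$(1-\tau^{2/5})\,e_I\le\sum_Je_J+C\rho\tau\lambda^{3/4}.$$

*Summing over scales.* The product of the factors $(1-\tau_j^{2/5})^{-1}$ is bounded. The numbers $\log(1/\tau_j)$ increase geometrically, except possibly at the last step, and are at most $3\log(1/\rho)$. At the top scale we obtain

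$$e_I\le C\rho\tau_0\log^{3/4}(1/\rho),$$

with $C$ independent of $\tau_0$. For $C_1$ large, this and (14) give $\|\delta-\delta_s\|_I\le\rho$. The stopping time is therefore never reached. ∎

*Proof of Theorem 4.1.* If $\rho_0$ exceeds a small constant, the result follows from (13). Otherwise, let $\tau_0$ be the largest dyadic length at most $(C_1\log^{3/4}(1/\rho_0))^{-1}$.

Apply Lemma A.7 with $\rho=2^j\rho_0$ for each $0\le j\le2/\tau_0$. All these values lie in $[\rho_0,\sqrt{\rho_0}]$, so its hypotheses hold. The total failure probability is $C\tau_0^3\le\alpha/2$. Since $\delta_0=0$, induction over the at most $2/\tau_0$ intervals gives

$$\mathrm{Err}\le2^{2/\tau_0}\rho_0\le\rho_0\exp\big(C\log^{3/4}(1/\rho_0)\big).\qquad∎$$

*Proof of Corollary 4.2.* If $L\ge\varepsilon^{-8}$, take $\eta=\varepsilon\exp(-C'\log^{3/4}(1/\varepsilon))$ with $C'$ large. For small $\varepsilon$ we have $\eta\ge L^{-1/7}$, and Theorem 4.1 applies.

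If $L<\varepsilon^{-8}$, use (13) and

$$\|\delta_\ell\|\le(1+C\beta\xi_\ell^2)\|\delta_{\ell-1}\|+C\beta\xi_\ell^2\eta .$$

Markov's inequality gives $\sum_\ell\beta\xi_\ell^2\le C\sqrt L$ with probability $1-\alpha/2$. Then $\mathrm{Err}\le\eta e^{C\sqrt L}\le\eta e^{C\varepsilon^{-4}}$. ∎

## B Proof of the lower bounds

Throughout, $\sigma$ is ReLU and the input is $0$, so all features are constant images.

### B.1 Optimality of the exponent

Let $c=1$ and $L\ge\eta^{-7}$. Summing the filter entries gives $Z_\ell(y)=v_\ell\sigma(w_\ell y+b_\ell)$, with independent $v_\ell,w_\ell\sim N(0,p^2)$. Its derivative is

$$\dot Z_\ell(y)=v_\ell w_\ell\mathbf 1\{w_\ell y+b_\ell>0\}.$$

We train only the biases $\bar b_\ell$. They realize any drift with $|g_\ell|\le M/L$. Fix a dyadic length $\tau\in[\eta^{1/4},2\eta^{1/4})$. Constants may now depend on $B$.

Put $k=\lfloor\lambda/8\rfloor$ and $a=M/(4\sqrt k)$. For $0\le j<k$, cut $[0,\tau]$ into $4^j$ equal cells. For each cell $F$, let $h_F$ be the tent function supported on $F$ with slopes $\pm a$. Let $\Gamma$ be the set of $M$-Lipschitz functions of the form $\sum_F\epsilon_Fh_F$ with $\epsilon_F\in\{0,1\}$. Then $0\in\Gamma$ and $\log|\Gamma|\le\tau^{-1/5}$.

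On a run $I$ of $L\tau$ blocks starting at $s$, write $\gamma_\ell=\gamma((\ell-s)/L)$.

**Lemma B.1.** For independent standard Brownian motions $X_\ell$,

$$\mathbb E\max_{\gamma\in\Gamma}\ \beta\sum_{\ell\in I}X_\ell(\gamma_{\ell-1})\ge\tau\lambda^{3/4}/C .$$

*Proof.* The increments of this process have variance $\|\gamma-\tilde\gamma\|_1:=\beta^2\sum_\ell|\gamma_{\ell-1}-\tilde\gamma_{\ell-1}|$. All breakpoints are grid points, so $\|h_F\|_1=a|F|^2/4$. The tents of all finer cells inside $F$ have total norm at most $\|h_F\|_1/3$. Considering the maximal cells on which the coefficients differ gives

$$\|\gamma-\tilde\gamma\|_1\ge\tfrac12\sum_F(\epsilon_F-\tilde\epsilon_F)^2\|h_F\|_1 .$$

By the Sudakov–Fernique inequality, the expected maximum is at least $\sqrt{a/8}\ \mathbb E\max_\Gamma\sum_F\epsilon_F|F|\zeta_F$, with independent standard Gaussians $\zeta_F$.

Choose the coefficients from coarse to fine. Set $\epsilon_F=1$ exactly when $\zeta_F>0$ and the slope on $F$ of the sum of the coarser tents is at most $M/2$ in absolute value. The resulting function is $M$-Lipschitz.

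The derivatives of the tents are orthogonal, so the mean square slope never exceeds $ka^2=M^2/16$. At each level, at least three quarters of the cells therefore pass the slope test. Each level contributes at least $\frac34\tau/\sqrt{2\pi}$ in expectation. The total is at least $k\sqrt a\,\tau/C$, which proves the claim. ∎

Let $x^\gamma$ be the trajectory on $I$ with drift $g_\ell=\gamma_\ell-\gamma_{\ell-1}$. Set

$$Y_I(\gamma)=\beta\sum_{\ell\in I}\dot Z_\ell(x^\gamma_{\ell-1}),\qquad Y_I^*=\max_{\gamma\in\Gamma}Y_I(\gamma).$$

**Lemma B.2.** For small $\eta$ and every fixed starting point $|x_s|\le B$,

$$\mathbb EY_I^*\ge\tau\lambda^{3/4}/C,\qquad \mathbb E(Y_I^*)^2\le C\tau .$$

*Proof.* The blocks are identically distributed, so Lemma A.5 applies to the run $I$. Outside an event of probability $C\tau^4$, for all $\gamma,\tilde\gamma\in\Gamma$,

$$|x^\gamma_\ell|\le2B,\qquad x^\gamma_\ell-x^{\tilde\gamma}_\ell=\gamma_\ell-\tilde\gamma_\ell+O(\tau^{7/5}). \tag{15}$$

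Integration over the bias shows that, for some constant $\kappa>0$,

$$\mathbb E\big(\dot Z(y)-\dot Z(\tilde y)\big)^2\ge\kappa|y-\tilde y|\quad\text{for }|y|,|\tilde y|\le2B. \tag{16}$$

Let $\Phi(Y)=\vartheta^{-1}\log\sum_\gamma e^{\vartheta Y(\gamma)}$ with $\vartheta=\tau^{-7/5}$. It differs from $\max Y$ by at most $\vartheta^{-1}\log|\Gamma|\le\tau$. Its second derivative in a direction $f$ is

$$\frac\vartheta2\sum_{\gamma,\tilde\gamma}\pi_\gamma\pi_{\tilde\gamma}\big(f(\gamma)-f(\tilde\gamma)\big)^2,$$

where $\pi$ is a probability vector. Its third derivative is at most $C\vartheta^2\|f\|_\infty^3$ in absolute value.

Replace the summands $\beta\dot Z_\ell(x^\gamma_{\ell-1})$ by $\beta\sqrt\kappa X_\ell(\gamma_{\ell-1})$, one at a time, starting with the last. At each step, expand $\Phi$ around the sum of the other terms. That sum depends only on earlier blocks and later Brownian motions. The first-order terms therefore have mean zero.

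By (15) and (16), the expected second-order term for $\dot Z$ is at least that for $X$, minus $C\vartheta\beta^2\tau^{7/5}$. This includes the exceptional event, because $|\gamma-\tilde\gamma|\le C\tau$. The expected remainders are at most $C\vartheta^2\beta^3$. Summing over the $L\tau$ blocks, the total loss is at most

$$C\vartheta\tau^{12/5}+C\vartheta^2\beta\tau\le C\tau .$$

Lemma B.1 now gives the first claim.

For the second claim, note that $\mathbb EY_I(0)^2\le C\tau$. Stop $Y_I(\gamma)-Y_I(0)$ when $|x^\gamma-x^0|>C\tau$, and apply Lemma A.1 with variance bound $C\tau$ and $\omega=C$. A union bound shows that the maximum of the stopped sums has second moment at most

$$C\big(\tau^2\tau^{-1/5}+\beta^2\tau^{-2/5}\big)\le C\tau .$$

On the event (15), no stopping occurs. Lemma A.1 with variance bound $C$ also gives $\mathbb E(Y_I^*)^4\le C$. By Cauchy–Schwarz, the exceptional event contributes at most $C\tau^2$. ∎

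*Proof of Theorem 4.4.* Divide the end of the network into $\lfloor1/(2\tau)\rfloor$ consecutive runs of length $\tau$. Leave the first $m\ge L/2$ blocks untrained. On each run in turn, use the drift that maximizes $Y_I$. This defines $\theta$ from $\theta^0$ alone.

Let $E,\tilde E$ be two quantization errors that are independent on the first $m$ blocks and equal afterwards. Denote their trajectories by $x'$ and $x''$.

*The first blocks create a gap.* Up to time $m$, the difference $d=x'-x''$ is a martingale. For $q\le4$, its increments have conditional $L^q$ norm at most $C\beta(|d|+\eta(1+|x'|))$. The discrete Grönwall inequality gives $\mathbb E|x'_\ell|^4\le C$ and $\mathbb Ed_m^4\le C\eta^4$.

The independent terms $E^V_\ell$ each add variance at least $\beta^2\eta^2/24$, so $\mathbb Ed_m^2\ge\eta^2/48$. By the Paley–Zygmund inequality,

$$\mathbb P(|d_m|\ge\eta/10)\ge p_0,$$

where $p_0>0$ depends only on $p$.

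Choose $\alpha=p_0/20$ in Theorem 4.1 and (13). For small $\eta$, except with probability $p_0/4$, the three trajectories stay bounded by $B$, and $x',x''$ stay within $\sqrt\eta$ of $x$.

*The trained blocks expand.* The starting point of each run depends only on earlier blocks. Apply Lemma B.2 conditionally to each run that starts in $[-B,B]$. The centered gains form a martingale of total variance at most $C$. By Chebyshev's inequality, outside a further event whose probability tends to zero with $\eta$,

$$\beta\sum_{\ell>m}\dot Z_\ell(x_{\ell-1})=\sum_IY_I^*\ge\lambda^{3/4}/C. \tag{17}$$

*The expansion acts on the gap.* For $\ell>m$ we have $d_\ell=(1+\beta D_\ell)d_{\ell-1}$, where $D_\ell$ is the divided difference of $Z'_\ell$ between $x'_{\ell-1}$ and $x''_{\ell-1}$. If these points coincide, take the derivative.

There are at most $\exp(\tau^{-6/5})$ possible sequences of drifts. For each fixed sequence, all three trajectories are adapted. Stop them when one of the bounds $B$ or $\sqrt\eta$ above fails. Before stopping, the three neurons have the same activation state unless

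$$|w_\ell x_{\ell-1}+b_\ell|\le C(1+|w_\ell|)\sqrt\eta .$$

When the states agree, $D_\ell-\dot Z_\ell(x_{\ell-1})$ comes only from the $O(\eta)$ changes of $v_\ell$ and $w_\ell$. Separate the terms containing $v_\ell$ and $E^V_\ell$. Lemma A.1 applies to each, with variance bound $C\sqrt\eta$ and $\omega=C$.

Take $t=2\tau^{-6/5}$ and a union bound over the sequences. With probability tending to one, the stopped sums satisfy

$$\Big|\beta\sum_{\ell>m}\big(D_\ell-\dot Z_\ell(x_{\ell-1})\big)\Big|\le C\big(\eta^{1/4}\sqrt t+\beta t\big)\le1 \tag{18}$$

for every sequence, and hence for the one selected.

Finally, $|D_\ell|\le C(1+|v_\ell|)(1+|w_\ell|)$. With probability tending to one, $\max_\ell\beta|D_\ell|\le\frac12$ and $\beta^2\sum_\ell D_\ell^2\le C$. Use $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, together with (17) and (18). With probability at least $p_0/2$,

$$|x'_L-x''_L|\ge2\eta\exp\big(C^{-1}\log^{3/4}(1/\eta)\big).$$

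One of $x'_L,x''_L$ is then at least half this distance from $x_L$. The two errors have the same law, so each is that large with probability at least $p_0/4$. ∎

### B.2 Rounding without dithering

*Proof of Theorem 4.6.* Put $\mu=M/(c\sqrt L)$, so that $\mu\le h/2$. For each entry $v$ of a filter $V^0_\ell$, one of the intervals $[v-\mu,v]$ and $[v,v+\mu]$ lies in the quantization cell of $v$. Call it $[v^-,v^+]$.

Let $\theta^\pm\in\Theta_M$ use the entries $v^\pm$, with all other parameters unchanged. Then $Q_0(\theta^+)=Q_0(\theta^-)$.

Each $v^\pm$ is independent of the activation it multiplies. By Jensen's inequality, that activation has mean at least $\mathbb E\sigma(b)=1/\sqrt{2\pi}$. Moreover,

$$\mathbb Ev^+\ge0\ge\mathbb Ev^-,\qquad\mathbb Ev^+-\mathbb Ev^-=\mu .$$

Let $Y$ be the average over channels of $R_{\theta^+}(0)-R_{\theta^-}(0)$. Summing over blocks and filter entries gives

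$$\mathbb EY\ge\frac{L\beta p^2c\mu}{\sqrt{2\pi}}\ge\frac M{\sqrt{2\pi}} .$$

Both trajectories are adapted. By (2) and (4),

$$\mathbb E|x_\ell|^2\le(1+C/L)\,\mathbb E|x_{\ell-1}|^2+C/L,$$

so $\mathbb EY^2\le C$. The Paley–Zygmund inequality gives $Y\ge M/(2\sqrt{2\pi})$ with probability at least $1/C$. On that event, one of the two networks is at distance at least $M/(4\sqrt{2\pi})\ge M/11$ from their common quantization. ∎
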